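\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Output Feedback Consensus along Bounded Trajectories of Networked Nonlinear Negative-Imaginary Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the consensus theorem of Shi, Vladimirov and Petersen for identical nonlinear negative-imaginary plants, coupled over a connected undirected graph by identical linear output strictly negative-imaginary controllers. The input of each plant is treated as the output of a single copy of the controller, driven by the disagreement at that node. This removes the steady-state analysis on the edges of the graph, together with the observability-type assumptions on the plants. Under the remaining hypotheses of the theorem, every bounded trajectory reaches consensus. This covers all initial states near the origin, and all initial states if the storage function is radially unbounded. The original statement leaves the initial states unspecified, and an example shows that its hypotheses do not give consensus from every initial state.
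\end{abstract}

\end{frontmatter}

\section{Introduction}
Negative-imaginary (NI) systems, introduced in \cite{lanzon2008}, model structures that are driven by forces and observed through co-located positions. In the nonlinear theory of \cite{ghallab2018}, an NI system is dissipative with respect to the product of its input and the derivative of its output. An output strictly negative-imaginary (OSNI) system also loses energy whenever its output moves (see \cite{bhowmick2019}). Convergence in positive feedback loops of closely related systems was studied earlier in \cite{angeli2006}.

\cite{wang2015} synchronised identical linear NI plants with the protocol $\mathcal L_n\otimes M(s)$, where $\mathcal L_n$ is a graph Laplacian and $M(s)$ is a linear controller. The main result of \cite{shi2020a}, Theorem~3 there, states that this protocol also synchronises identical nonlinear NI plants. It assumes that $M(s)$ is OSNI, that observability-type conditions and a gain condition hold, and that a closed-loop storage function is positive definite. Its proof builds a realisation of a two-node network, shows that every edge is in steady state when the storage function is constant, and solves for these steady states. It then passes to the nodes to apply the gain condition, and returns to the edges to conclude.

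The shortest related proof known to us is that of \cite{shi2020b}, which treats heterogeneous networks with a controller on each edge. It transforms the plants by an incidence matrix, imposes its gain condition on the edge signals, and again proceeds through a steady state of every edge controller. The consensus proofs of \cite{shi2020c} and \cite{chen2024} also use incidence matrices and steady states.

This paper gives a simpler proof of the theorem of \cite{shi2020a}. Since the Laplacian commutes with identical linear controllers, the input of plant $i$ is the response of one copy of $M(s)$ to the disagreement at node $i$. Hence, if this input vanishes, so does the disagreement. The consequences are as follows: (a) the convergence analysis becomes the single line (\ref{eq:chain}), with no edge variables and no passage between nodes and edges; (b) no steady state is established or computed, and no two-node realisation or incidence matrix is needed; (c) the observability-type assumptions are not used for the plants, and only their parts about zero signals are used for the controller.

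The ingredients are not new. The storage function and the summation over edges in (\ref{eq:sums}) come from \cite{shi2020a}, and storage functions with such a cross term appear in \cite{schaft2011} and \cite{ghallab2018}. Commuting a Laplacian with identical linear dynamics is a standard device (see \cite{fax2004}). The limit argument, which we write out, is that of \cite{lasalle1960}. Our contribution is the shorter route between them.

The theorem of \cite{shi2020a} does not specify the initial states. Its proof invokes LaSalle's principle, which applies to bounded trajectories, and \cite{chen2024} state their consensus results locally. We prove consensus for every bounded trajectory, and deduce the local result and, for a radially unbounded storage function, the global one. Section~\ref{sec:example}, which is not needed for the proof, shows that the original statement is false if it is read as applying to all initial states.

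Notation: $|\cdot|$ is the Euclidean norm and $\otimes$ is the Kronecker product. Vectors $a_1,\dots,a_n$ of equal dimension are stacked into a vector $a$. The sign $\equiv$ denotes equality at all times under consideration.

Graph Theory Preliminaries: Throughout, $\mathcal G$ is a connected undirected graph on $\{1,\dots,n\}$ with edge set $\mathcal E$ and Laplacian $\mathcal L_n$. We write $L=\mathcal L_n\otimes I$, with an identity matrix of the size required, so that $(La)_i=\sum_{j:\{i,j\}\in\mathcal E}(a_i-a_j)$ and
\begin{equation}\label{eq:green}
a^TLb=\sum_{\{i,j\}\in\mathcal E}(a_i-a_j)^T(b_i-b_j).
\end{equation}
Thus $a^TLa\geq0$ and, by connectedness,
\begin{equation}\label{eq:kernel}
a^TLa=0\iff a_1=\dots=a_n\iff La=0.
\end{equation}
In particular, every difference $a_i-a_j$ is a linear function of $La$.

\section{Preliminaries}
The plants are $n$ copies of one nonlinear system,
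\begin{equation}\label{eq:plant}
\dot x_i=f(x_i,u_i),\qquad y_i=h(x_i),
\end{equation}
where $x_i\in\mathbb R^d$, $u_i,y_i\in\mathbb R^m$, $f$ is locally Lipschitz and $h$ is of class $C^1$. As in \cite{shi2020a}, the controller $M(s)$ has a minimal realisation
\begin{equation}\label{eq:controller}
\dot z=Az+Bv,\qquad w=Cz,
\end{equation}
where $z\in\mathbb R^q$, $v,w\in\mathbb R^m$ and $A$ is Hurwitz.

\begin{definition}(\cite{ghallab2018,shi2020a})
The plant (\ref{eq:plant}) is nonlinear NI if some positive definite $C^1$ function $V_1$ satisfies, along all trajectories,
\begin{equation}\label{eq:NI}
\dot V_1(x_i)\leq u_i^T\dot y_i.
\end{equation}
\end{definition}

\begin{definition}(\cite{bhowmick2019,shi2020a})
The controller (\ref{eq:controller}) is OSNI if some positive definite $C^1$ function $V_2$ and some $\delta>0$ satisfy, along all trajectories,
\begin{equation}\label{eq:OSNI}
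\dot V_2(z)\leq v^T\dot w-\delta|\dot w|^2.
\end{equation}
\end{definition}

By \cite{bhowmick2019}, this agrees with the frequency-domain definition, which requires $j\omega[M(j\omega)-M(j\omega)^*]\geq2\delta\omega^2M(j\omega)^*M(j\omega)$ for all real $\omega$.

\section{Consensus of Networked NI Systems}
\subsection{The network and its storage function}
The protocol $u=[\mathcal L_n\otimes M(s)]y$ is the system
\begin{equation}\label{eq:protocol}
\dot z_i=Az_i+By_i,\qquad w_i=Cz_i,\qquad u=Lw.
\end{equation}
Only the differences $z_i-z_j$ affect the plants, and they carry the same information as $\xi:=Lz$. The closed-loop state is therefore $\chi=(x,\xi)$, which lies in the vector space $\mathbb R^{nd}\times\operatorname{range}L$. Boundedness and positive definiteness refer to this space.

The storage functions of the two networks are
\begin{equation}\label{eq:sums}
\hat V_1(x)=\sum_{i=1}^nV_1(x_i),\quad
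\hat V_2(\xi)=\sum_{\{i,j\}\in\mathcal E}V_2(z_i-z_j).
\end{equation}
By linearity, $z_i-z_j$ solves (\ref{eq:controller}) with input $y_i-y_j$ and output $w_i-w_j$. Summing (\ref{eq:NI}) over the nodes and (\ref{eq:OSNI}) over the edges, and using (\ref{eq:green}), gives
\begin{equation}\label{eq:network}
\dot{\hat V}_1\leq u^T\dot y,\qquad
\dot{\hat V}_2\leq y^TL\dot w-\delta\,\dot w^TL\dot w.
\end{equation}

\subsection{Robust output feedback consensus}
The assumptions are those of \cite{shi2020a}, with the numbering used there. Assumption III of that paper does not enter its consensus theorem. The first two concern a single system on any time interval of positive length.

Assumption I: The output is constant exactly when the state is constant, and it vanishes identically exactly when the state does.

Assumption II: If the state is constant, so is the input. If the state vanishes identically, so does the input.

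Assumption IV: Open the loop at the plant inputs. If a trajectory of the resulting cascade has constant input $u\equiv\bar u$ and constant output $Lw\equiv\bar r$, then $\bar u^T\bar r\leq\gamma|\bar u|^2$ for a constant $\gamma\in(0,1)$.

\begin{definition}
A trajectory achieves output feedback consensus if $|y_i(t)-y_j(t)|\to0$ as $t\to\infty$ for all $i,j$.
\end{definition}

\begin{theorem}\label{thm:main}
Let identical nonlinear NI plants be coupled over a connected undirected graph by the protocol (\ref{eq:protocol}). Suppose that $M(s)$ is OSNI and satisfies Assumptions I and II, and that Assumption IV holds. Put
\[
\hat W=\hat V_1+\hat V_2-y^Tu,
\]
where $\hat V_1(x)$ and $\hat V_2(\xi)$ are given by (\ref{eq:sums}), or are any other $C^1$ functions satisfying (\ref{eq:network}). Then:\\
i) every bounded closed-loop trajectory achieves output feedback consensus;\\
ii) if $\hat W$ is positive definite, consensus is achieved from every initial state in a neighbourhood of the origin;\\
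iii) if $\hat W$ is radially unbounded, consensus is achieved from every initial state.
\end{theorem}

\begin{pf}
Applying $L$ to the controller equations in (\ref{eq:protocol}) gives
\begin{equation}\label{eq:node}
\dot\xi_i=A\xi_i+B(Ly)_i,\qquad u_i=C\xi_i.
\end{equation}
This is the controller (\ref{eq:controller}) itself, with input $(Ly)_i$ and output $u_i$. Together with (\ref{eq:plant}), it forms an autonomous, locally Lipschitz differential equation for $\chi$. Since $\dot u=L\dot w$, the product rule and (\ref{eq:network}) give
\begin{equation}\label{eq:decrease}
\dot{\hat W}\leq-\delta\,\dot w^TL\dot w\leq0.
\end{equation}
Hence, along any closed-loop trajectory on $[0,\infty)$,
\begin{equation}\label{eq:chain}
\dot{\hat W}\equiv0\ \Rightarrow\ \dot u\equiv0\ \Rightarrow\ u\equiv0\ \Rightarrow\ Ly\equiv0.
\end{equation}
The first implication follows from (\ref{eq:decrease}) and (\ref{eq:kernel}). The second is Assumption IV with $\bar r=\bar u$, which reads $|\bar u|^2\leq\gamma|\bar u|^2$. The third is Assumptions I and II applied to (\ref{eq:node}): zero output forces zero state, and hence zero input.

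Let $\chi(\cdot)$ be a bounded trajectory, so that $\hat W(\chi(t))$ decreases to a finite limit $c$. Let $\chi^*=\lim_k\chi(t_k)$, with $t_k\to\infty$, be any limit point. By continuous dependence on initial states, the trajectory from $\chi^*$ is the pointwise limit of $\chi(t_k+\cdot)$. It is therefore bounded, exists on $[0,\infty)$ and has $\hat W\equiv c$. By (\ref{eq:chain}), $Ly=0$ at $\chi^*$. As this holds at every limit point, $Ly(t)\to0$, which proves i).

For ii), let $\mu>0$ be the minimum of $\hat W$ on the sphere $|\chi|=1$. By (\ref{eq:decrease}), a trajectory starting in $\{|\chi|<1,\ \hat W<\mu\}$ cannot reach this sphere, so i) applies. For iii), every trajectory stays in a sublevel set of $\hat W$, which is bounded, so i) applies again.
\end{pf}

\begin{remark}
\cite{shi2020a} also impose Assumptions I and II on the plants. The proof above does not need them, nor does it use that the plants are identical. The conclusions thus survive any perturbation of the individual plants that preserves the NI property, Assumption IV and, for ii) and iii), the stated property of $\hat W$. This is the sense in which the consensus is robust.
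\end{remark}

\section{Example}\label{sec:example}
The following network satisfies all the hypotheses of Theorem~3 of \cite{shi2020a}, but has a trajectory that does not achieve consensus. Thus the neighbourhood in Theorem~\ref{thm:main}~ii) cannot be replaced by the whole state space.

Let $K(p)=1-e^{-p^2/2}$. Take two plants joined by an edge,
\[
\dot y_i=K'(p_i),\qquad \dot p_i=u_i-4y_i\qquad(i=1,2),
\]
with states $(y_i,p_i)$ and outputs $y_i$. The vector field is globally Lipschitz, and $V_1=2y_i^2+K(p_i)$ gives equality in (\ref{eq:NI}). If $y_i$ is constant, then $p_i\equiv0$ and $u_i\equiv4y_i$, so the plants satisfy Assumptions I and II. So does the controller $M(s)=1/(s+1)$, realised as $\dot z=v-z$, $w=z$. It is OSNI with $V_2=z^2/2$ and $\delta=1$.

With $\sigma=z_1-z_2$, we have $Lw=(\sigma,-\sigma)$ and
\[
\dot\sigma=-\sigma+y_1-y_2.
\]
The storage function obtained from (\ref{eq:sums}) is positive definite, because
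\[
\begin{aligned}
\hat W={}&K(p_1)+K(p_2)+(y_1+y_2)^2\\
&+\tfrac12(y_1-y_2)^2+\tfrac12(\sigma-y_1+y_2)^2.
\end{aligned}
\]

\emph{Assumption IV holds.} In the open loop, let the inputs $\bar u_1,\bar u_2$ and the signal $\sigma$ be constant. Then $y_1-y_2\equiv\sigma$, so
\[
K'(p_1)\equiv K'(p_2),\qquad
\dot p_1-\dot p_2\equiv\beta:=\bar u_1-\bar u_2-4\sigma.
\]
Each $p_i$ solves $\ddot p_i=-4K'(p_i)$, which conserves $\frac12\dot p_i^2+4K(p_i)$. If this quantity is less than $4$, then $p_i$ is periodic or constant. Otherwise $|p_i|\to\infty$.

Suppose that $\beta\neq0$. Then $p_1-p_2$ is unbounded, so we may assume that $|p_1|\to\infty$. Hence $K'(p_2)=K'(p_1)$ tends to zero without vanishing identically. So $p_2$ is neither periodic nor constant, and $|p_2|\to\infty$ as well. But $K'(p)=pe^{-p^2/2}$ is injective on $\{|p|\geq1\}$, so $p_1=p_2$ for all large $t$, contradicting $\beta\neq0$. Therefore $\sigma=(\bar u_1-\bar u_2)/4$, and
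\[
\bar u^T\bar r=\tfrac14(\bar u_1-\bar u_2)^2\leq\tfrac12|\bar u|^2.
\]

\emph{Consensus fails.} Start the closed loop at $y_1=-3$, $y_2=3$ and $p_1=p_2=z_1=z_2=0$. By symmetry and uniqueness of solutions, $y_2\equiv-y_1$ and $p_2\equiv-p_1$, so
\[
\dot y_1=K'(p_1),\quad \dot p_1=\sigma-4y_1,\quad \dot\sigma=-\sigma+2y_1.
\]
Initially $\dot p_1=12$. On any interval $[0,T]$ on which $\dot p_1\geq1$, we have $p_1\geq0$ and $0\leq\dot y_1\leq K'(p_1)\dot p_1$. Integration gives
\[
-3\leq y_1\leq-3+K(p_1)\leq-2.
\]
It follows that $\sigma\geq-6$, and hence $\dot p_1\geq2$, on $[0,T]$. By continuity, $\dot p_1$ can never fall to $1$, so these bounds hold for all time. In particular, $|y_1(t)-y_2(t)|\geq4$ for all $t\geq0$.

\section{Conclusion}
Writing the protocol in the form (\ref{eq:node}) reduces the consensus theorem for networked identical nonlinear NI systems to one dissipation inequality, the three implications (\ref{eq:chain}) and a standard limit argument. Under Assumptions I and II for the OSNI controller and Assumption IV for the network, every bounded trajectory achieves consensus. Positive definiteness of the storage function makes this a local result, and radial unboundedness makes it a global one. Positive definiteness alone does not give global consensus.

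\end{document}
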